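# Prescribing the spectral densities of a state and of its partial transposes in large dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partial transposition preserves the trace and the purity of a state. It is shown that, when all local dimensions tend to infinity, nothing else relates the rescaled density of states of a state to those of its partial transposes. For any fixed number of parties, these densities can be prescribed independently, in quadratic Wasserstein distance, if and only if they share their mean and variance. As a consequence, the largest log negativity on the unitary orbit of a state $\rho$ of dimension $N$ is $\frac12\ln(N\,\mathrm{Tr}\rho^2)-o(1)$ in this limit, provided the eigenvalues of $\rho$ are $O(1/N)$. For such bipartite states with random eigenvectors, a small neighborhood of any allowed density other than the shifted semicircle has probability $e^{-\Theta(N^2)}$. The same construction shows that the limiting Schmidt densities of a pure state of $2k$ large qudits can be prescribed independently across all balanced bipartitions. The proofs use graph coverings and hypergraph matchings, and give no useful rate of convergence.

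## I. Introduction

The partial transpose (PT) is the most widely used tool for detecting the entanglement of mixed states. A state $\rho$ is entangled if $\rho^\Gamma$ has a negative eigenvalue [1], and the log negativity $E_{LN}=\ln\|\rho^\Gamma\|_1$ measures by how much [2]. Suppose that $\rho$ describes two subsystems 1 and 2 of a larger pure state. Its eigenvalues are then the Schmidt eigenvalues, which fix the entanglement of the pair with the environment. This paper asks what they imply about the eigenvalues of $\rho^\Gamma$.

For random states the answer is known. The density of states of $N\rho^\Gamma$, where $N$ is the dimension, is a shifted semicircle whose radius is set by the purity [3,4]. Bhosale [5] observed that this remains so when the extreme Schmidt eigenvalues are conditioned on a large deviation. He modelled the PT by a shifted matrix from the Gaussian unitary ensemble (GUE), and so located a transition to states with positive partial transpose (PPT). He related this to monogamy and left its quantitative form open. Mingo and Popa [6] proved the semicircle law for a wide class of unitarily invariant ensembles. Thus a typical PT retains only the purity of the original spectrum.

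Much less is known about which spectra are possible. The largest negativity for a given spectrum is known for two qubits [7], and the spectra whose whole orbit is PPT were found by Hildebrand [8]. The related inverse eigenvalue problem for entanglement witnesses is solved for two qubits, with necessary conditions in higher dimensions [9]. Negativity is bounded from the spectrum in Ref. [10], and further spectral bounds for the PT appear in Ref. [11]. To my knowledge, the possible pairs of limiting densities of $\rho$ and $\rho^\Gamma$ have not been determined before.

Here they are determined for any fixed number of parties, when all local dimensions diverge. Every choice compatible with the trace and the purity occurs. The dependence on purity alone, seen in Ref. [5] for the typical density, therefore holds for the whole set of possible limiting densities. This follows from a stronger statement: in large dimensions the PT can imitate any given isometry between spaces of traceless Hermitian matrices, up to a small error.

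Section II fixes the notation and lists the known results that are used. The main theorems are stated and proved in Sec. III. Section IV applies them to the log negativity and to large deviations. Section V treats the Schmidt eigenvalues of multipartite pure states.

## II. Spectral properties of the partial transpose

Fix $k\ge2$ and let
$$\mathcal H=\mathbb C^{d_1}\otimes\cdots\otimes\mathbb C^{d_k},\qquad N=d_1\cdots d_k,\qquad d=\min_i d_i .$$
Limits are taken along any sequence of dimensions with $d\to\infty$. The transposition of the parties in a set $S$ is denoted by $\Gamma_S$. Complementary sets give the same spectrum, so $S$ ranges over the family $\mathcal S$ of subsets of $\{1,\dots,k-1\}$. The empty set gives the matrix itself.

For a Hermitian matrix $Y$, let $\tau(Y)$ be its trace divided by its size, $\|Y\|_\tau=\tau(Y^2)^{1/2}$, and $\|Y\|$ its operator norm. Its density of states $\mu[Y]$ is the uniform probability measure on its eigenvalues. The PT permutes the matrix elements and fixes the diagonal, so
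$$\tau(Y^{\Gamma_S})=\tau(Y),\qquad \|Y^{\Gamma_S}\|_\tau=\|Y\|_\tau. \tag{1}$$

Let $W$ be the quadratic Wasserstein distance, that is, the $L^2$ distance between quantile functions. Convergence in $W$ means weak convergence together with convergence of the second moment. The Hoffman–Wielandt inequality reads
$$W(\mu[Y],\mu[Z])\le\|Y-Z\|_\tau. \tag{2}$$
Equality holds if $Y$ and $Z$ have a common eigenbasis in which their eigenvalues are ordered alike.

Write $[n]=\{1,\dots,n\}$. The letters $c,C,C_0$ denote positive absolute constants. The following results will be used.

**(K1)** For every integer $u\ge2$ and $\delta>0$ there is $\kappa>0$ with this property. Suppose that all vertices of a $u$-uniform hypergraph have the same degree $D\geq1$, and that any two lie in at most $\kappa D$ common edges. Then some family of disjoint edges covers at least a fraction $1-\delta$ of the vertices (Frankl, Rödl and Pippenger [12]).

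**(K2)** Consider an $n\times n$ Hermitian matrix with zero diagonal. If its elements above the diagonal are independent and centered, with real and imaginary parts bounded by $\eta/\sqrt n$, then its norm is at most $C_0\eta$ with probability at least $1-Ce^{-n}$ [13].

**(K3)** Let $U$ be Haar distributed in $U(N)$, and let $f$ be $L$-Lipschitz for the Hilbert–Schmidt norm. Then $\mathbb P(|f-\mathbb Ef|\ge t)\le Ce^{-cNt^2/L^2}$. The same holds on real and complex unit spheres in dimension $N$ [14].

**(K4)** For $0<\varepsilon\le1$, the group $U(N)$ is covered by $(C/\varepsilon)^{N^2}$ operator-norm balls of radius $\varepsilon$ centered in it. The set of projections of rank $R$ is covered in the same way by $(C/\varepsilon)^{2R(N-R)}$ balls [15]. By invariance, every such ball has Haar measure at least the reciprocal of these numbers.

**(K5)** Let $k=2$, and let $Y$ be deterministic Hermitian matrices of bounded norm with $\tau(Y)=1$ and $\tau(Y^2)\to1+\sigma^2$. For Haar $U$, the expected moments of $\mu[(UYU^\dagger)^\Gamma]$ converge to those of the semicircle law with mean 1 and variance $\sigma^2$ (Ref. [6], Theorem 4.3).

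## III. Matrices with prescribed partial transposes

The results are stated first and are proved in Secs. III A–D.

Let $A=(A_1,\dots,A_r)$ be a tuple of Hermitian matrices of size $n$. It is called *orthonormal* if $\tau(A_i)=0$ and $\tau(A_iA_j)=\delta_{ij}$. A Hermitian tuple $B$ of size $n'$ is an *$\varepsilon$-copy* of $A$ if there are a unitary $V$ and an integer $m$ such that
$$(1-\varepsilon)n'\le mn\le n',\qquad \big\|V^\dagger B_iV-(A_i\otimes I_m)\oplus0\big\|\le\varepsilon\quad\text{for all } i .$$

**Theorem 1.** *For each $S\in\mathcal S$ let $A_S$ be an orthonormal $r$-tuple, of any size, and let $\varepsilon>0$. There is $d_0$ such that, whenever $d\ge d_0$, some Hermitian $r$-tuple $X$ on $\mathcal H$ has the following properties.*

1. *For every $S$, the tuple $X^{\Gamma_S}$ is an $\varepsilon$-copy of $A_S$.*
2. *The partial trace of each $X_i$ over any one party vanishes.*
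3. *If all the $A_S$ are real, so is $X$.*

For example, let $k=2$ and let $A_\emptyset$ be an orthonormal basis of the traceless Hermitian $n\times n$ matrices. The tuple $A_{\{1\}}$ may be its image under any orthogonal transformation of this space. The PT then reproduces that transformation, which need not respect products or positivity.

The case $r=1$ solves the asymptotic inverse eigenvalue problem.

**Theorem 2.** *Let $\mu_S$, $S\in\mathcal S$, be probability measures on $\mathbb R$ with finite second moments, and let $d\to\infty$. There are Hermitian matrices $X$ on $\mathcal H$ with*
$$W(\mu[X^{\Gamma_S}],\mu_S)\to0\quad\text{for all }S$$
*if and only if the $\mu_S$ have a common mean and a common variance.*

*In that case $X$ can be chosen real, with $\tau(X)$ equal to the mean and all partial traces proportional to the identity. At the same time, every eigenvalue of $X^{\Gamma_S}$ can be kept in the closed convex hull of the support of $\mu_S$.*

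If $\mu_\emptyset$ has mean one and is supported in $[0,\infty)$, then $\rho=X/N$ is a state with maximally mixed marginals. It is exactly PPT across every cut $S$ for which $\mu_S$ is supported in $[0,\infty)$. The condition $d\to\infty$ is needed, since for two parties $\|X^\Gamma\|\le d\|X\|$.

The proof has three steps. The tuples $A_S$ are first replaced by copies that are rearrangements of one list of matrix elements. These rearrangements are then realized as partial transposes of one sparse tuple. Finally, replicas of that tuple are packed so that they almost fill $\mathcal H$.

### A. Matching the matrix elements

An element of a tuple $B$ means a vector $B(s,t)=(B_i(s,t))_{i\le r}\in\mathbb C^r$.

**Lemma 1.** *Let finitely many orthonormal $r$-tuples $A_S$ be given, and let $\varepsilon>0$. For arbitrarily large primes $p$ there are $\varepsilon$-copies $B_S$ of $A_S$, of size $p$ and with zero diagonal, such that the multiset $\{B_S(s,t):s\ne t\}$ does not depend on $S$. They are real if all the $A_S$ are real.*

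*Proof.* Fix small $\eta,\delta>0$. Let $n\to\infty$ through common multiples of the sizes of the $A_S$.

*Rotation.* Let $\hat A=A_S\otimes I$ have size $n$. Put $G=U^\dagger\hat AU$, where $U$ is a Haar unitary with columns $u_s$. In the real case $U$ is Haar orthogonal. The elements of $G$ are nearly Gaussian, as is well known for a single matrix [16].

Indeed, for $s\ne t$ one has $G_i(s,t)=\langle w_i,u_t\rangle$, where $w_i$ is the projection of $\hat A_iu_s$ on $u_s^\perp$. Given $u_s$, the vector $u_t$ is uniform on the unit sphere of $u_s^\perp$. By (K3),
$$\langle w_i,w_j\rangle=\langle u_s,\hat A_i\hat A_ju_s\rangle-G_i(s,s)G_j(s,s)\to\delta_{ij}$$
in probability. Hence $\sqrt n\,G(s,t)$ has bounded fourth moment and converges in law to a standard Gaussian vector, the same for every $S$. Also, (K3) and a union bound give $\max_{s,t}|G(s,t)|\to0$ in probability, the diagonal included.

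*Rounding.* Set the diagonal of $G$ to zero. Round every real coordinate of every element above the diagonal to one of the two neighboring multiples of $\eta/\sqrt n$, independently and without bias. Complete the result to a Hermitian tuple $G'$. Call the outcome *good* if
$$\|G_i'-G_i\|\le(C_0+1)\eta\ \text{ for all } i,\qquad |G'(s,t)|\le\eta\ \text{ for all } s,t.$$
By (K2) this has probability tending to one. For any other outcome, replace $G'$ by zero.

For a nonzero vector $a\in\eta(\mathbb Z+i\mathbb Z)^r$, let $[a]=\{a,-a,\bar a,-\bar a\}$ be its class. Let $n_S[a]$ be the expected number of pairs $s<t$ with $\sqrt n\,G'(s,t)\in[a]$. The rounding probabilities depend continuously on the element. Therefore $n_S[a]/n^2$ has a limit that is independent of $S$. Moreover $\sum_{[a]}|a|^4n_S[a]=O(n^2)$. It follows that
$$\sum_{[a]}|a|^2\big(\max_T n_T[a]-n_S[a]\big)=o(n^2).$$

Now fix a large $n$. The tuple $G'$ takes finitely many values. Let $D_S$ be a direct sum of $R$ independent samples of it, and let $M_S[a]$ be the corresponding count for $D_S$. Put $e_S[a]=\max_TM_T[a]-M_S[a]$. By the law of large numbers, $R$ and the samples can be fixed so that, for every $S$, at least $(1-\delta)R$ samples are good and
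$$\sum_{[a]}|a|^2e_S[a]\le\delta\eta^2Rn^2. \tag{3}$$

*Supplying the missing elements.* Every class that occurs has $|a|^2/n\le\eta^2$. Let $h=h[a]$ be the power of two with $\eta^2/2<h|a|^2/n\le\eta^2$, and let $H$ be a real Hadamard matrix of size $h$. Consider the tuple
$$J_a=\frac1{\sqrt n}\begin{pmatrix}0&aH\\ \bar aH^T&0\end{pmatrix}.$$
Its components have norm at most $\eta$. It adds $h^2$ to the count of $[a]$ and nothing to the other counts.

Let $Q$ be a common multiple of the numbers $h[a]^2$. Form the direct sum of $Q$ copies of $D_S$ and, for each class, $Qe_S[a]/h[a]^2$ copies of $J_a$. The count of $[a]$ becomes $Q\max_TM_T[a]$, which is independent of $S$. By Eq. (3), the added blocks have total size
$$\sum_{[a]}\frac{2Qe_S[a]}{h[a]}\le\frac{4Q}{n\eta^2}\sum_{[a]}|a|^2e_S[a]\le4\delta QRn .$$
Pad all the tuples with zeros to a common size $n'\le(1+4\delta)QRn$.

*Signs.* Replace each tuple by the direct sum of its conjugates by all $2^{n'}$ diagonal sign matrices. A pair $s<t$ with element $b$ now contributes each of $b,-b,\bar b,-\bar b$ exactly $2^{n'-1}$ times to the off-diagonal elements. The multiset of nonzero elements is thus determined by the counts, and is independent of $S$.

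Finally, take a direct sum of many copies and pad with zeros up to the next prime $p$. By the prime number theorem, the padding enlarges the size by a factor at most $1+\delta$. The numbers of zero elements agree because the sizes agree.

The good samples occupy at least a fraction $(1-\delta)/[(1+4\delta)(1+\delta)]$ of the result. Each is within $(C_0+1)\eta$ of a unitary conjugate of $A_S\otimes I$, and all other blocks have norm at most $\eta$. For small $\eta$ and $\delta$ this is an $\varepsilon$-copy. ∎

### B. Two graph coverings

All graphs are finite. A *covering* is a surjective graph map that sends the edges at each node bijectively to the edges at its image. Nodes and edges are said to lie *over* their images.

The first lemma is a variant of the counting argument for common coverings [17]. It concerns a bipartite graph whose two kinds of nodes are called *cells* and *blocks*.

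**Lemma 2.** *Let $\Omega$ be a finite set of colors and $h\ge1$. Suppose that each block $\beta$ of $\mathcal G$ has a finite list of colorings of its adjacent cells, in which every such cell receives every color exactly $h$ times. Then there are a covering $\mathcal G_1\to\mathcal G$ and a coloring of the cells of $\mathcal G_1$ such that the cells around each block over $\beta$ are colored according to a member of the list of $\beta$.*

*Proof.* The cells of $\mathcal G_1$ are the triples $(z,\omega,j)$, with $z$ a cell of $\mathcal G$, $\omega\in\Omega$ and $j\in[h]$. Such a triple has color $\omega$. The blocks are the pairs $(\beta,\theta)$, with $\theta$ a member of the list of $\beta$. When $z$ is adjacent to $\beta$, join $(z,\omega,j)$ to $(\beta,\theta)$ if $\theta$ is the $j$th member that gives $z$ the color $\omega$. Each node then has exactly one edge over each edge at its image. ∎

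The second lemma uses the mod 2 homology covering. Coverings of this kind are a standard way of separating subgroups of free groups and their cosets; see Refs. [18,19] for related constructions.

**Lemma 3.** *Let $\mathcal G_1\to\mathcal G$ be a covering. There are a covering $\mathcal G_2\to\mathcal G_1$ and, for each set $E$ of edges of $\mathcal G$, a function $L_E$ on the nodes of $\mathcal G_2$, with these properties.*

*(a) $L_E$ has the same value at both ends of any edge over $E$.*

*(b) Suppose that $F=E_1\cap\dots\cap E_k$ is a forest and that $L_{E_i}(\alpha)=L_{E_i}(\alpha')$ for all $i$. Then $\alpha$ and $\alpha'$ are joined by a path, possibly empty, over $F$. If they also lie over the same node of $\mathcal G$, then $\alpha=\alpha'$.*

*Proof.* Regard sets of edges and sets of nodes of $\mathcal G_1$ as vectors over $\mathbb F_2$. Let $\partial$ be the linear map that sends an edge to the sum of its ends. The nodes of $\mathcal G_2$ are the pairs $(x,\xi)$, with $x$ a node and $\xi$ a set of edges of $\mathcal G_1$. For each edge $e=xy$, join $(x,\xi)$ to $(y,\xi+e)$. Define
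$$L_E(x,\xi)=\big(x+\partial\xi,\ \text{the edges of $\xi$ that are not over }E\big).$$
Property (a) is immediate.

For (b), write $\alpha=(x,\xi)$ and $\alpha'=(y,\xi')$. The set $\xi+\xi'$ lies over $F$ and has boundary $x+y$. A covering maps walks without backtracking to walks without backtracking, and a forest contains no nonempty closed walk of this kind. So the edges of $\mathcal G_1$ over $F$ form a forest.

In a forest, an edge set with boundary $x+y$ is the path from $x$ to $y$. The lift of this path that starts at $\alpha$ ends at $\alpha'$. If $x$ and $y$ lie over the same node, the path maps to a closed walk without backtracking in $F$, so it is empty. ∎

### C. Rearrangements as partial transposes

**Proposition.** *Let $p$ be an odd prime and $\delta>0$. Let $B_S$, $S\in\mathcal S$, be Hermitian $r$-tuples of size $p$ with zero diagonal and the same multiset of off-diagonal elements. For all large $d$ there are a tuple $X$ on $\mathcal H$ and an integer $m\ge(1-\delta)N/p$ such that each $X^{\Gamma_S}$ equals $(B_S\otimes I_m)\oplus0$ after a permutation of the product basis. The nonzero elements of $X$ connect basis vectors that differ for every party.*

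*Proof.* Choose a set $\Omega$, a function $w:\Omega\to\mathbb C^r$ and bijections $\phi_S$ from $\{(s,t):s\ne t\}$ to $\Omega$ such that $B_S(s,t)=w(\phi_S(s,t))$.

*The base graph.* The starting pattern is that of the circulant states of Ref. [20]. A cell is an ordered pair $(a,b)$ of points of $\mathbb F_p^k$ with
$$b-a=u(1,\dots,1),\qquad 1\le u\le(p-1)/2 .$$
Its *corners* are the $2^k$ points of $\prod_i\{a_i,b_i\}$. Let $(a^S,b^S)$ be obtained by exchanging the coordinates of $a$ and $b$ in $S$. Then $b^S-a^S=u\epsilon_S$, where $\epsilon_S$ equals $-1$ on $S$ and $+1$ elsewhere.

A block of *type* $S$ is a line with direction $\epsilon_S$. In the graph $\mathcal G$, the cell $(a,b)$ is joined, for each $S$, to the line through $a^S$ and $b^S$. Every unordered pair of distinct points on such a line equals $\{a^S,b^S\}$ for exactly one cell.

Let $E(i,x)$ be the set of all edges at cells with $x\in\{a_i,b_i\}$. For $v\in\mathbb F_p^k$, the set
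$$F_v=\bigcap_{i=1}^kE(i,v_i)$$
consists of the edges at the cells that have $v$ as a corner.

*Claim: $F_v$ is a forest, and each of its trees contains exactly one line through $v$.*

A cell with corner $v$ has $\{a^S,b^S\}=\{v,v+u\epsilon_S\}$ for a unique $S\in\mathcal S$ and $u\neq0$. The pair $(S,u)$ determines the cell, which is joined to the line of type $S$ through $v$.

For $T\ne S$, the block of type $T$ of this cell contains the point $v'$ obtained from $v$ by adding $u\epsilon_S$ in the coordinates of the symmetric difference $S\triangle T$. Since $k\notin S\triangle T$, this is the only point of that line with last coordinate $v_k$. The line therefore determines $v'$, and it does not pass through $v$. The support of $v'-v$ gives $S\triangle T$ and hence $S$, and its values give $u$.

So this block is joined to no other cell with corner $v$, and it is a leaf of $F_v$. Thus $F_v$ is a disjoint union of trees of depth two, rooted at the lines through $v$. This proves the claim.

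*Colors.* Every bijection $\theta$ from a line of type $S$ to $[p]$ colors the cells of that line by
$$(a,b)\mapsto\phi_S\big(\theta(a^S),\theta(b^S)\big).$$
These lists satisfy the hypothesis of Lemma 2 with $h=(p-2)!$. Apply Lemma 2 and then Lemma 3, and pull the colors back to $\mathcal G_2$. Every cell $\gamma$ of $\mathcal G_2$ now has a weight $w_\gamma$, the value of $w$ at its color. Every block $\beta$ has a bijection $\theta_\beta$. If $\gamma$ lies over $(a,b)$ and $\beta$ is its block of type $S$, then
$$w_\gamma=B_S\big(\theta_\beta(a^S),\theta_\beta(b^S)\big). \tag{4}$$

*Labels.* For a node $\alpha$ of $\mathcal G_2$ and $v\in\mathbb F_p^k$, define
$$\ell(\alpha,v)=\Big(\big(v_i,\,L_{E(i,v_i)}(\alpha)\big)\Big)_{i=1}^k .$$
The $i$th component lies in a finite set $\Lambda_i$, which is used as a basis for party $i$. Put
$$X^0=\sum_\gamma w_\gamma\,|\ell(\gamma,a)\rangle\langle\ell(\gamma,b)|+\text{h.c.},$$
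where $(a,b)$ is the cell under $\gamma$.

The $i$th component of $\ell(\gamma,v)$ depends only on $\gamma$ and $v_i$. Hence $\Gamma_S$ replaces $a,b$ by $a^S,b^S$ in this sum. By Lemma 3(a), $\ell(\gamma,v)=\ell(\beta,v)$ for every corner $v$ of $(a,b)$ and every block $\beta$ adjacent to $\gamma$. Grouping the cells by their blocks and using Eq. (4) gives
$$(X^0)^{\Gamma_S}=\sum_{\beta\text{ of type }S}\ \sum_{v\ne v'}B_S\big(\theta_\beta(v),\theta_\beta(v')\big)\,|\ell(\beta,v)\rangle\langle\ell(\beta,v')| . \tag{5}$$
Here $v$ and $v'$ run over the line under $\beta$.

All labels $\ell(\beta,v)$ in Eq. (5) are distinct, even for blocks of different types. Suppose that $\ell(\beta,v)=\ell(\beta',v')$. Then $v=v'$, and by Lemma 3(b) the two blocks are joined by a path over $F_v$. Both lie over lines through $v$, so by the claim they lie over the same line. Lemma 3(b) then gives $\beta=\beta'$.

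Consequently Eq. (5) is a direct sum of copies of $B_S$, supported on a set $V_S\subset\prod_i\Lambda_i$. The sets $V_S$ are pairwise disjoint. They have the same size $M$, because each block has $\binom p2$ cells and each cell has one block of each type.

*Packing.* Consider the hypergraph on the vertex set $\mathcal S\times\prod_i[d_i]$ with an edge
$$e_f=\bigcup_S\{S\}\times f(V_S)$$
for every tuple $f$ of injections $f_i:\Lambda_i\to[d_i]$. The edges have size $|\mathcal S|M$, independently of the dimensions. By symmetry, each edge arises from equally many $f$.

A uniformly random edge contains a given vertex with probability $M/N$. It contains two given vertices with probability at most $M^2/[N(d-1)]$. To see this, note that they must be the images of two distinct labels, since the $V_S$ are disjoint. These labels differ in some component $i$. Given the image of the first label, the image of that component of the second is uniform on $d_i-1$ values.

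For large $d$, (K1) provides disjoint edges $e_f$ that cover a fraction at least $1-\delta$ of the vertices. They cover the same fraction for each $S$. Let $X$ be the sum of the images of $X^0$ under these $f$. Relabelling the local bases commutes with every $\Gamma_S$, and for fixed $S$ the sets $f(V_S)$ are disjoint. So $X^{\Gamma_S}$ has the stated form. The last assertion holds because $a_i\ne b_i$ for all $i$. ∎

### D. Proofs of Theorems 1 and 2

For Theorem 1, apply Lemma 1 with $\varepsilon/2$ and then the Proposition with $\delta=\varepsilon/2$. The partial traces vanish by the last assertion of the Proposition. The elements of $X$ are elements of $B_\emptyset$, so reality is preserved. ∎

In Theorem 2, necessity follows from Eq. (1). If the common variance is zero, take a multiple of the identity. Otherwise an affine change reduces the problem to mean 0 and variance 1. The closed convex hull $\mathcal I_S$ of the support of $\mu_S$ then has 0 in its interior.

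Let $a_S$ be the $n\times n$ diagonal matrix whose $j$th element is the average of the quantile function of $\mu_S$ over $((j-1)/n,j/n)$. It is traceless, its spectrum lies in $\mathcal I_S$, and $\sigma_S=\|a_S\|_\tau\le1$. Given $0<\delta<1$, choose $n$ so large that $W(\mu[a_S],\mu_S)<\delta$ for all $S$. Then $\sigma_S>1-\delta$.

The matrix $A_S=a_S/\sigma_S$ is an orthonormal 1-tuple. The spectrum of $(1-\delta)A_S$ lies in the interior of $\mathcal I_S$, and its density of states is within $2\delta$ of $\mu_S$. Let $X$ be given by Theorem 1. Every eigenvalue of $X^{\Gamma_S}$ is within $\varepsilon$ of zero or of an eigenvalue of $A_S$, and
$$W(\mu[X^{\Gamma_S}],\mu[A_S])\le\varepsilon+\sqrt\varepsilon\,\|A_S\| . \tag{6}$$
For small $\varepsilon$, the matrix $(1-\delta)X^{\Gamma_S}$ thus has its spectrum in $\mathcal I_S$ and its density of states within $3\delta$ of $\mu_S$. Letting $\delta\to0$ slowly as $d\to\infty$ completes the proof. ∎

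The spectrum of the state can also be imposed exactly, at the price of losing control of the extreme eigenvalues of the PTs. Let $\rho$ be states with $\mu[N\rho]\to\mu_\emptyset$ in $W$, and let the $\mu_S$ share their mean and variance. Take $X$ from Theorem 2, and choose $U$ so that $U\rho U^\dagger$ has the ordered eigenbasis of $X$. Then $\|NU\rho U^\dagger-X\|_\tau\to0$, and Eqs. (1) and (2) give
$$W\big(\mu[N(U\rho U^\dagger)^{\Gamma_S}],\mu_S\big)\to0\quad\text{for all }S. \tag{7}$$

## IV. Entanglement within subsystems

### A. Logarithmic negativity

Let $E^S_{LN}(\rho)=\ln\|\rho^{\Gamma_S}\|_1$. Let $S_2(\rho)=-\ln\mathrm{Tr}\rho^2$ be the Rényi entropy, which measures the entanglement with a purifying environment. The Cauchy–Schwarz inequality gives the familiar bound
$$2E^S_{LN}(\rho)+S_2(\rho)\le\ln N. \tag{8}$$
This is a monogamy relation of the kind discussed in Ref. [5]. The next theorem shows that, for a wide class of spectra, knowing all the Schmidt eigenvalues does not improve it asymptotically.

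**Theorem 3.** *Let $\rho$ be a sequence of states with $d\to\infty$ and largest eigenvalue $\lambda_{\max}$. Suppose that, for a constant $K$, one of the following holds:*

*(a) $N\lambda_{\max}\le K$;*

*(b) $k=2$, $d_1=d_2$, $\lambda_{\max}\le K\,\mathrm{Tr}\rho^2$ and $\lambda_{\max}\to0$.*

*Then there are unitaries $U$ such that, for all nonempty $S\in\mathcal S$ simultaneously,*
$$E^S_{LN}(U\rho U^\dagger)=\tfrac12\ln\big(N\,\mathrm{Tr}\rho^2\big)-o(1).$$
*By Eq. (8), this is the maximum over the orbit up to $o(1)$.*

*Proof.* Put $P=N\,\mathrm{Tr}\rho^2$. It suffices to prove the assertion along a further subsequence of any subsequence.

In case (a), assume that $\mu[N\rho]$ converges to a measure $\mu_\emptyset$ on $[0,K]$, with second moment $P_\infty\ge1$. For $S\neq\emptyset$, let $\mu_S$ be the measure on $\{\pm\sqrt{P_\infty}\}$ with mean one. The unitaries of Eq. (7) give
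$$\|(U\rho U^\dagger)^{\Gamma_S}\|_1\to\int|y|\,d\mu_S(y)=\sqrt{P_\infty}.$$

In case (b), a subsequence with bounded $P$ falls under (a). So assume $P\to\infty$, and put $x_j=d\lambda_j/\sqrt{\mathrm{Tr}\rho^2}$ for the eigenvalues $\lambda_j$ of $\rho$. Then
$$\sum_jx_j^2=d^2,\qquad\sum_jx_j=d^2/\sqrt P,\qquad\max_jx_j^2\le K\lambda_{\max}d^2=o(d^2).$$
The indices with $x_j\le P^{1/4}$ contribute $o(d^2)$ to the first sum. For the other indices let $s_j=\lfloor(1-\delta)x_j\rfloor$, with $0<\delta<1$ fixed.

Squares with sides $s_j$ fit disjointly in the $d\times d$ grid, by the usual shelf packing [21]. Place them in rows in decreasing order, and let $s=\max_j s_j$. Each completed row has width greater than $d-s$, and its squares are at least as high as the next row. The total height is thus at most $s+(1-\delta)^2d^2/(d-s)$, which is below $d$ for large $d$.

Let $F_j$ be the swap on the subspace $\mathbb C^{s_j}\otimes\mathbb C^{s_j}$ of the $j$th square. Then $\|\sum_jF_j\|\le1$ and $F_j^\Gamma=s_j|\Phi_j\rangle\langle\Phi_j|$, with orthonormal vectors $\Phi_j$. Let $U$ send the $j$th eigenvector of $\rho$ to $\Phi_j$. Testing against $\sum_jF_j$ gives
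$$\|(U\rho U^\dagger)^\Gamma\|_1\ge\sum_j\lambda_js_j\ge(1-\delta-o(1))\sqrt P .$$
Now let $\delta\to0$. ∎

Case (b) includes all normalized projections on $\mathbb C^d\otimes\mathbb C^d$ whose rank tends to infinity. Case (a) includes the spectra conditioned on $N\lambda_{\max}\le\zeta$ in Ref. [5]. There the rescaled purity is $P=2-2\zeta+\zeta^2$ for $1\le\zeta\le4/3$, and $P=\zeta(8-\zeta)/8$ for $4/3\le\zeta\le4$. The typical log negativity vanishes for $\zeta<4-\sqrt6$, whereas the maximum $\frac12\ln P$ is positive for every $\zeta>1$. At $\zeta=4$ the two values are about $0.149$ and $0.347$.

Some hypothesis on $\lambda_{\max}$ is necessary. Take $\rho=(1-t)I/N+t|\psi\rangle\langle\psi|$ on $\mathbb C^d\otimes\mathbb C^d$ with $t=1/d$, so that $P\to2$. Let $\psi$ be any unit vector, with Schmidt eigenvalues $q_i$. The inequality $(y-b)_+\le y^2/4b$ for $b>0$ gives
$$\|\rho^\Gamma\|_1=1+\sum_{i\ne j}\Big(t\sqrt{q_iq_j}-\frac{1-t}N\Big)_+\le1+\frac1{4(1-t)} .$$
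The right side tends to $5/4$, which is less than $\sqrt2$.

### B. Large deviations from the shifted semicircle

The eigenvectors are now taken to be random, with the spectrum held fixed.

**Theorem 4.** *Let $k=2$ and $d\to\infty$. Let $\rho$ be states with $N\lambda_{\max}\le K$ such that $\mu[N\rho]$ converges to a measure of variance $\sigma^2>0$. Let $\nu$ be a probability measure with finite second moment. For Haar $U$ and fixed $0<\varepsilon<1$, put*
$$\Pi_\varepsilon=\mathbb P\Big(W\big(\mu[N(U\rho U^\dagger)^\Gamma],\nu\big)\le\varepsilon\Big).$$
*The following hold for all large $d$.*

1. *If the mean and variance of $\nu$ are not $(1,\sigma^2)$ and $\varepsilon$ is small enough, then $\Pi_\varepsilon=0$.*
2. *If they are $(1,\sigma^2)$, then $\Pi_\varepsilon\ge(c\varepsilon/K)^{N^2}$.*
3. *If $\nu$ is at distance $\Delta>2\varepsilon$ from the semicircle law with mean 1 and variance $\sigma^2$, then $\Pi_\varepsilon\le e^{-cN^2\Delta^2/K^2}$.*

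*Proof.* Part 1 follows from Eq. (1).

For part 2, Eq. (7) gives $U_0$ at which the distance to $\nu$ is at most $\varepsilon/2$. By Eqs. (1) and (2), the event contains all $U$ with $\|U-U_0\|\le\varepsilon/4K$. Now apply (K4).

For part 3, the same two equations show that $U\mapsto\mu[N(U\rho U^\dagger)^\Gamma]$ is $2K/\sqrt N$-Lipschitz from the Hilbert–Schmidt norm to $W$. By (K5), and by (K3) applied to Lipschitz test functions, this measure converges weakly in probability to the semicircle law. Its second moment is deterministic and converges as well.

Let $f(U)$ be its distance to the semicircle law. Then $f$ is bounded and tends to zero in probability, so $\mathbb Ef\to0$. The event implies $f\ge\Delta/2$, and (K3) gives the bound. ∎

These rare events are not always described by the model of Refs. [4,5]. That model replaces $N\rho^\Gamma$ by $Y=I+\sigma G$, where $G$ is a GUE matrix with $\mathbb E\tau(G^2)=1$.

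Let $\rho$ be a normalized projection of rank $R$, with $R/N\to q\in(0,1)$. Let $\nu$ be the measure on $\{\pm q^{-1/2}\}$ with mean one, which corresponds to maximal negativity. Using the second half of (K4) in the proof of part 2 gives
$$\Pi_\varepsilon\ge(cq\varepsilon)^{2R(N-R)}. \tag{9}$$

In the model, $W(\mu[Y],\nu)\le\varepsilon$ implies $\|Y-q^{-1/2}(2Q-I)\|_\tau\le\varepsilon$ for some projection $Q$. By (K4), all projections are covered by $(N+1)(C/\varepsilon)^{N^2/2}$ balls of radius $\varepsilon$. Bounding the Gaussian density by its maximum, $Y$ lies in a given $\|\cdot\|_\tau$-ball of radius $t$ with probability at most $(Ct/\sigma)^{N^2}$. Hence
$$\mathbb P\big(W(\mu[Y],\nu)\le\varepsilon\big)\le(C_q\varepsilon)^{N^2/2}, \tag{10}$$
where $C_q$ depends only on $q$.

For $q\ne1/2$ one has $2q(1-q)<1/2$. For such $q$, small fixed $\varepsilon$ and large $d$, the true probability therefore exceeds the prediction of the model by a factor of at least $e^{N^2}$.

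## V. Schmidt eigenvalues across overlapping bipartitions

A random pure state of $2k$ qudits has the Marchenko–Pastur density across every balanced bipartition. Joint laws of such overlapping marginals are studied in Ref. [22]. All other combinations of densities are also possible.

**Theorem 5.** *Fix $k\ge2$. For each bipartition $\{S,S^c\}$ of $2k$ parties with $|S|=k$, let $\mu_S$ be a probability measure on $[0,\infty)$ with mean one. There are unit vectors $\psi_d\in(\mathbb C^d)^{\otimes2k}$ such that, across each of these bipartitions, the empirical measure of the $d^k$ rescaled Schmidt eigenvalues $d^k\lambda_j$ converges weakly to $\mu_S$ as $d\to\infty$.*

*Proof.* Put $N=d^k$. Let $\nu_S$ be the law of $\pm\sqrt\xi$, where $\xi$ has law $\mu_S$ and the sign is independent and fair. It has mean 0 and variance 1. Take the matrices $A_S$ of Sec. III D for these measures. Lemma 1 and the estimate in Eq. (6) give a prime $p\ge2k$ and Hermitian $p\times p$ matrices $B_S$ with $\mu[B_S]$ arbitrarily close to $\nu_S$ in $W$. Their multisets of $p^2$ elements agree. Index this multiset by a set $\Omega$ of $p^2$ colors.

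*The base graph.* It is built from a Reed–Solomon code, as are the maximally entangled states of Ref. [23]. Fix distinct $x_1,\dots,x_{2k}\in\mathbb F_p$. A cell is a polynomial $z$ over $\mathbb F_p$ of degree at most $k$, with coordinates $z_i=z(x_i)$. For a $k$-set $S$ let $g_S=\prod_{i\in S}(x-x_i)$. Two cells agree on $S$ exactly when they differ by a scalar multiple of $g_S$.

A block of type $\{S,S^c\}$ is a coset of $\mathrm{span}(g_S,g_{S^c})$, joined to the cells that it contains. It is a $p\times p$ grid. Its rows are distinguished by the coordinates in $S$, and its columns by those in $S^c$.

Let $E(i,x)$ be the set of edges at cells with $z_i=x$. For $v\in\mathbb F_p^S$, the set $\bigcap_{i\in S}E(i,v_i)$ consists of the edges at the $p$ cells of one row. No two of these cells share a block of another type $\{T,T^c\}$. Otherwise $g_S=a\,g_T+b\,g_{T^c}$ for some scalars $a,b$. Evaluation at a point indexed by $S\cap T$ gives $b=0$, and evaluation at one indexed by $S\cap T^c$ gives $a=0$, which is impossible. Hence this set of edges is a tree.

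*Colors and labels.* Each numbering of the rows and columns of a block identifies it with $B_S$, and so colors its cells. Lemma 2 applies with $h=((p-1)!)^2$. After applying Lemma 3, give a cell $\gamma$ over $z$ the labels
$$\ell_i(\gamma)=\big(z_i,L_{E(i,z_i)}(\gamma)\big),\qquad i=1,\dots,2k.$$

Two cells have the same labels on $S$ if and only if they lie in the same row of the same block of type $\{S,S^c\}$. One direction is Lemma 3(a). For the other, their two blocks lie over the same block of $\mathcal G$. By (a) these blocks have equal values of $L_{E(i,z_i)}$ for $i\in S$, so they coincide by (b). The same holds for $S^c$ and columns.

Let $w_\gamma$ be the matrix element given by the color of $\gamma$, and put
$$\Psi^0=\sum_\gamma w_\gamma\,|\ell_1(\gamma),\dots,\ell_{2k}(\gamma)\rangle .$$
Up to permutations of rows and columns, its coefficient matrix across $\{S,S^c\}$ is a direct sum of copies of $B_S$ and a zero block. For every $k$-set $S$, the restrictions of the labels to $S$ form a set $V_S$ of the same size $M$, namely the number of cells divided by $p$.

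*Packing.* Take as vertices the pairs $(S,y)$, with $S$ any $k$-set and $y\in[d]^S$. Define the edges $e_f$ as in Sec. III C. A random edge contains one given vertex with probability $M/N$. It contains two with probability at most $M^2/[N(d-1)]$, because their labels either differ in some component or involve different sets of parties.

By (K1), a sum of relabelled copies of $\Psi^0$ gives a vector $\Psi$ with coefficient matrices $(B_S\otimes I_m)\oplus0$, up to permutations, and with $mp/N\to1$. Now let $\mu[B_S]\to\nu_S$ slowly as $d\to\infty$. The empirical measures of the squared singular values converge weakly to $\mu_S$, and $\|\Psi\|^2/N\to1$. Take $\psi_d=\Psi/\|\Psi\|$. ∎

## VI. Summary and conclusions

The possible limiting densities of states of a matrix and of all its partial transposes have been determined, for a fixed number of parties with diverging local dimensions. In quadratic Wasserstein distance, equality of the mean and the variance is the only condition. Any dimension-independent inequality between these densities that is continuous in this distance is therefore a consequence of Eq. (1).

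For states with eigenvalues $O(1/N)$, the purity asymptotically fixes the largest log negativity on the unitary orbit, and the monogamy relation (8) is sharp. For such bipartite states with random eigenvectors, every allowed deviation from the semicircle occurs at speed $N^2$. The shifted GUE model underestimates the probability of nearly maximal negativity for projections of limiting relative rank $q\in(0,1)$ with $q\ne1/2$. For pure states of $2k$ large qudits, the limiting Schmidt densities across the balanced bipartitions are unrelated to one another.

Three questions remain open. The dimension $d_0$ produced by the proof is enormous, and the true rate of convergence is not known. Theorem 4 identifies the speed of the large deviations but not a rate function. Finally, Theorem 2 gives all limiting pairs of densities for PPT states, but does not say which of them are attained by separable states.
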